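\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{\bf Minimax rates for deep learning of weakly dependent processes with infinite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

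\noindent\textbf{Abstract}:
We determine how well a contractive chain with infinite memory can be predicted from $n$ observations. These weakly dependent processes include binary time series and bounded affine causal models with exogenous covariates, and they need not be mixing. Suppose that the Lipschitz coefficient of lag $k$ is of order $k^{-\gamma}$, for any $\gamma>1$. Then the minimax excess risk is of exact order $(\log n)^{-\gamma}$ for the hinge loss under $L^1$ contraction, and $(\log n)^{-2\gamma}$ for the square loss under $L^2$ contraction. The law of the innovations is arbitrary and unknown. For binary series, no Markov approximation of order $\mathcal O(\log n)$ attains the optimal rate, whereas ordinary empirical risk minimization over ReLU networks with three hidden layers attains it simultaneously for all $\gamma>2$. The main tool is a bound on the linear dimension needed to approximate Lipschitz functions of a dependent sequence. Its proof uses a chain rule for the von Neumann entropy.

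\medskip
\noindent{\em Keywords:} Deep neural networks, weak dependence, infinite memory, ERM principle, minimax rate, metric entropy.

\section{Introduction}
Deep neural networks (DNNs) attain minimax rates, up to logarithmic factors, in nonparametric regression with independent data \cite{SH} and with several kinds of mixing data \cite{KFK,KW25}. In these results the target is a function of a fixed number of variables. Many standard examples of weakly dependent time series do not have this form. They are chains with infinite memory,
\begin{equation}\label{model}
Z_t=\Phi(X_t;U_t),\qquad X_t=(Z_{t-1},Z_{t-2},\ldots),
\end{equation}
where the innovations $U_t$ are independent and identically distributed (i.i.d.) and $\Phi$ is Lipschitz in mean, with a coefficient $\alpha_k$ at lag $k$ and $\sum_k\alpha_k<1$. Such a chain is weakly dependent \cite{DW}, but it may fail to be strongly mixing \cite{An}.

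\medskip

We observe $D_n=\{Z_1,\ldots,Z_n\}$, where $Z_t=(Y_t,\cX_t)$ consists of a response and, possibly, of covariates. For a loss $\ell$ and a predictor $h$, the risk and the excess risk are
\[
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \cE_\Phi(h)=R(h)-\inf_{h'}R(h'),
\]
where $h'$ ranges over all predictors based on the entire past. We say that $h$ has window $p$ if it uses only the last $p$ observations. Its empirical risk is then
\[
\widehat R_n(h)=\frac1{n-p}\sum_{t=p+1}^n\ell(h(X_t),Y_t).
\]
Kengne and Wade \cite{KW} studied empirical risk minimization (ERM) over DNNs for $\psi$-weakly dependent data. Both of their applications, binary time series and affine causal models, are of the form (\ref{model}). They fix a window and an architecture, and compare the trained network with the best network of the same kind. We ask instead how close a trained network, or any other procedure, can come to the best possible forecast.

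\medskip

The usual approach to infinite memory is to select a finite window, see \cite{MM,Me,AW}. For a general Lipschitz model, one bounds the truncation error by $\sum_{k>p}\alpha_k$ and estimates an unrestricted function of $p$ variables. This confines $p$ to the order $\log n$ and, when $\alpha_k\asymp k^{-\gamma}$, gives at best the accuracy $(\log n)^{1-\gamma}$. Logarithmic rates for kernel estimators of infinite order are obtained in \cite{HL}, and the redundancy of binary sources with a given continuity rate is studied in \cite{WHS}. Faster rates are available under further structure, such as linearity \cite{GZ}, linear log-odds \cite{Ag} or a finite-dimensional predictive state \cite{WS}.

The closest results concern regression from i.i.d.\ inputs in high or infinite dimension. Adcock, Maier and Parhi \cite{AMP} conjectured that the rate given by truncation can be improved for Lipschitz operators, and Liu \cite{Liu} obtained sharp rates under product measures; see also \cite{BK} for log-concave measures. Product measures have tensor bases, in which Lipschitz functions are nearly of low degree. In (\ref{model}), the law of $X_0$ is not a product, its marginals may be singular, and it changes with the unknown $\Phi$. To our knowledge, the minimax rate was not known even for binary chains.

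\medskip

We obtain the following results.
\begin{itemize}
\item[(i)] \textbf{Minimax rate}. If $\alpha_k\asymp k^{-\gamma}$ with $\gamma>1$, the minimax excess risk has order $(\log n)^{-\gamma}$ for the hinge loss under $L^1$ contraction, and $(\log n)^{-2\gamma}$ for the square loss under $L^2$ contraction. Thus the logarithm of the sample size needed for accuracy $\eps$ is of order $\eps^{-1/\gamma}$, where truncation gives $\eps^{-1/(\gamma-1)}$. The rate is attained by ERM over a finite family of ReLU networks.
\item[(ii)] \textbf{Approximation under a dependent law}. We bound the dimension of a linear space that approximates a Hilbert-valued function of a contractive chain. From this bound we construct one finite set of models that approximates every chain under its own stationary law.
\item[(iii)] \textbf{Application to time series classification}. For binary series, every predictor with window $\mathcal O(\log n)$ is suboptimal. If $\gamma>2$ and there are no covariates, ERM over a standard fully connected architecture is minimax optimal, with no extra logarithmic factor and no knowledge of $\gamma$.
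\item[(iv)] \textbf{Application to affine causal models with exogenous covariates}. The rate $(\log n)^{-2\gamma}$ holds when the mean, the volatility, the dynamics of the covariates and the innovation law are all unknown.
\end{itemize}

Sections 2 and 3 give the definitions and the assumptions. Section 4 states the general results, and Sections 5 and 6 treat the two applications. The proofs are gathered in Section 7.

\section{Deep Neural Networks}
Let $\sigma(u)=\max(u,0)$, applied coordinatewise. A ReLU network with $L$ hidden layers is a function
\[
h=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,
\]
where the $A_j$ are affine maps. Its input will be a window $(Z_{t-1},\ldots,Z_{t-p})$. As in \cite{KW}, $\cH_\sigma(L,N,B,F)$ is the set of networks with at most $L$ hidden layers of at most $N$ units, with parameters in $[-B,B]$ and with $\|h\|_\infty\le F$. The projection on $[-1,1]$ is
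\[
\clip(u)=\sigma(u+1)-\sigma(u-1)-1 .
\]
Absolute values and finite minima are also computed exactly by ReLU networks.

\section{Notations and assumptions}
The state space $\cZ$ is a compact subset of $\R^d$, with diameter $\Delta$ for a norm $|\cdot|$. The response is the first coordinate $y$ of $z$. We normalize so that $y\in[-1,1]$ and $|y-y'|\le|z-z'|$. Predictors are measurable maps $\cZ^\N\to[-1,1]$. Without loss of generality, $U_t$ is uniform on $[0,1]$.
\begin{itemize}
\item We fix $o\in\cZ$. For $x\in\cZ^\N$, we set $x^{[p]}=(x_1,\ldots,x_p,o,o,\ldots)$.
\item For a non-negative sequence $\alpha=(\alpha_k)_{k\ge1}$, we set $d_\alpha(x,x')=\sum_k\alpha_k|x_k-x_k'|$.
\item $\|\cdot\|_r$ is the $L^r$ norm, $\cW_r$ is the Wasserstein distance of order $r$ on $\cZ$, and $P_\Phi(x)$ is the law of $\Phi(x;U_0)$.
\item Positive constants $c,C,C_0,\ldots$ depend only on the state space, the loss and the parameters of the class of models. The values of $c$ and $C$ may change from line to line.
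\end{itemize}
Let $r\in\{1,2\}$. We use two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $A:=\sum_k\alpha_k<1$, and $\Phi$ belongs to the set $\cC_r(\alpha)$ of measurable maps $\cZ^\N\times[0,1]\to\cZ$ such that
\[
\|\Phi(x;U_0)-\Phi(x';U_0)\|_r\le d_\alpha(x,x')\quad\text{for all }x,x'.
\]
\item[\textbf{(A2)}] If $r=1$, the loss $\ell:[-1,1]^2\to[0,\infty)$ is Lipschitz, and convex in its first argument. If $r=2$, it is the square loss $(u-y)^2$.
\end{itemize}
Under \textbf{(A1)}, equation (\ref{model}) has a unique stationary solution that is a function of the present and past innovations \cite{DW}. We always consider this solution. Write $f(X_0)=\E[Y_0|X_0]$. The hinge loss equals $1-uy$ on $[-1,1]^2$, so that
\begin{equation}\label{excess}
\cE_\Phi(h)=\E\big[(|f|-hf)(X_0)\big]\ \text{ (hinge loss)},\qquad
\cE_\Phi(h)=\E\big[(h-f)^2(X_0)\big]\ \text{ (square loss)}.
\end{equation}
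The minimax excess risk over a class $\cC$ is
\[
\mathfrak M_n(\cC)=\inf_{\widehat h}\sup_{\Phi\in\cC}\E\,\cE_\Phi(\widehat h),
\]
where $\widehat h$ ranges over all rules that map $D_n$ to a predictor with window at most $n$. Some restriction on the window is necessary, since a predictor that reads an infinite past can identify the model from its own input.

We consider the \emph{Riemannian case} $\alpha_k\le c_0k^{-\gamma}$ with $\gamma>1$, and the \emph{geometric case} $\alpha_k\le c_0a^k$ with $0<a<1$. Our upper bound holds for every $\alpha$, in terms of the sequence
\begin{equation}\label{beta}
\beta_j=0\ \ (j<0),\qquad\beta_0=1,\qquad\beta_j=\sum_{k=1}^j\alpha_k\beta_{j-k}\ \ (j\ge1),
\end{equation}
whose sum is $1/(1-A)$. Let $\varphi(u)=(1+u)\log(1+u)-u\log u$. This is the largest Shannon entropy of a law on $\{0,1,2,\ldots\}$ with mean $u$. It is increasing and concave, with $\varphi(0)=0$. For $0<\eps\le1/2$, set
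\[
p(\eps)=\min\Big\{p\ge1:\sum_{j>p}\beta_j\le\eps\Big\},\qquad
H(\eps)=\log\frac{p(\eps)}{\eps}+\sum_{k=1}^{p(\eps)}\varphi\Big(\frac{\beta_k}{\eps}\Big).
\]

\begin{lem}\label{lemH}
In the Riemannian case, $\beta_k\le Ck^{-\gamma}$ for $k\ge1$ and $H(\eps)\le C\eps^{-1/\gamma}$. In the geometric case, $H(\eps)\le C\log^2(1/\eps)$.
\end{lem}

\section{Entropy of the model and minimax rates}
\subsection{Entropy of the model}
Given $\Phi_1,\ldots,\Phi_t\in\cC_r(\alpha)$, define a time-inhomogeneous chain by
\begin{equation}\label{inhom}
\widetilde Z_j=o\ \ (j\le0),\qquad \widetilde Z_j=\Phi_j(\widetilde X_j;U_j)\ \ (1\le j\le t),\qquad\widetilde X_j=(\widetilde Z_{j-1},\widetilde Z_{j-2},\ldots).
\end{equation}
We call the law of $\widetilde X_{t+1}$ a \emph{$t$-step law}.

\begin{prop}\label{width}
Let $0<\eps\le1/2$ and let $\mu$ be a $t$-step law with $0\le t\le p(\eps)$. Let $\Psi$ map $\cZ^\N$ into a separable Hilbert space, with
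\begin{equation}\label{holder}
\|\Psi(x)-\Psi(x')\|^2\le d_\alpha(x,x')^r .
\end{equation}
There is a subspace $V$ of $L^2(\mu)$, with orthogonal projection $\Pi_V$ applied coordinatewise, such that
\[
\dim V\le e^{CH(\eps)}\qquad\text{and}\qquad\int\|\Psi-\Pi_V\Psi\|^2\,d\mu\le2\eps^r .
\]
\end{prop}

The bound does not depend on the Hilbert space, so it can be applied to arbitrarily many functions at once. In the Riemannian case, about $\eps^{-1/\gamma}$ lags have a coefficient larger than $\eps$. The proposition shows that all the other lags together cost no more than these, up to a constant factor in $\log\dim V$.

The space $V$ depends on $\mu$. The next result removes the need to know the law of the input.

\begin{prop}\label{net}
Let $0<\eps\le1/2$ and $p=p(\eps)$. There is a finite set $\mathcal N_\eps\subset\cC_r(\alpha)$ with $\log|\mathcal N_\eps|\le e^{CH(\eps)}$ and the following property. For every $\Phi\in\cC_r(\alpha)$, some $\Phi'\in\mathcal N_\eps$ satisfies
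\[
\big\|\cW_r\big(P_\Phi(X_0),P_{\Phi'}(X_0^{[p]})\big)\big\|_r\le C\eps,
\]
where $X_0$ has the stationary law associated with $\Phi$.
\end{prop}

\subsection{Excess risk bounds}
\begin{thm}\label{upper}
Assume \textbf{(A1)}--\textbf{(A2)}. For each $0<\eps\le1/2$ there is a finite family $\cH_\eps$ of ReLU networks with window $p(\eps)$, depending neither on $\Phi$ nor on the data, such that a minimizer $\widehat h_n$ of $\widehat R_n$ over $\cH_\eps$ satisfies
\[
\sup_{\Phi\in\cC_r(\alpha)}\E\,\cE_\Phi(\widehat h_n)\le C\eps^r\qquad\text{whenever }\ \log n\ge C_1H(\eps).
\]
\end{thm}

\begin{thm}\label{lower}
Let $\cZ=[-1,1]$ and $A<1$. Suppose that $\delta>0$ satisfies
\[
\sum_{k:\,\alpha_k\ge\delta}\lfloor\log_4(\alpha_k/\delta)\rfloor\ge\log_2(4n).
\]
Then the minimax excess risk over the additive models $Y_t=f(X_t)+\xi_t$ in $\cC_2(\alpha)$ is at least $\delta/8$ for the hinge loss, and at least $\delta^2/32$ for the square loss.
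\end{thm}

Together, these theorems give the main result.

\begin{cor}\label{main}
Let $\cZ=[-1,1]^d$ with the $\ell^1$ norm, and let $A<1$. Take the hinge loss if $r=1$ and the square loss if $r=2$. For $n$ large enough, the following bounds hold.
\begin{enumerate}
\item[\rm(i)] If $\alpha_k=c_0k^{-\gamma}$ with $\gamma>1$, then
\[
c\,(\log n)^{-r\gamma}\le\mathfrak M_n(\cC_r(\alpha))\le C\,(\log n)^{-r\gamma}.
\]
\item[\rm(ii)] If $\alpha_k=c_0a^k$ with $0<a<1$, then $e^{-C\sqrt{\log n}}\le\mathfrak M_n(\cC_r(\alpha))\le e^{-c\sqrt{\log n}}$.
\end{enumerate}
\end{cor}

\begin{rmrk}
Theorem \ref{upper} is a statement about sample size. The family $\cH_\eps$ comes from a packing argument, and its networks may have more than polynomially many units. Theorem \ref{dnn} below gives a standard architecture of polynomial size for binary series. We do not know whether such an architecture is optimal over all of $\cC_r(\alpha)$. In the geometric case, we do not identify the constant in the exponent.
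\end{rmrk}

\section{Application to binary classification}
\subsection{Binary time series with covariates}\label{bincov}
Consider the model of \cite[Section 5]{KW}, with $Y_t\in\{-1,1\}$ and covariates in a compact set:
\[
\E[Y_t|X_t]=f(X_t),\qquad\cX_t=g(\cX_{t-1},\cX_{t-2},\ldots;\eta_t).
\]
The label is generated by comparing a uniform innovation with $(1+f(X_t))/2$. Let $\alpha_{k,Y}(f)$ and $\alpha_{k,\cX}(f)$ be summable Lipschitz coefficients of $f$, and let $\alpha_k(g)$ be those of $g$ in $L^1$. The stability condition of \cite{KW} is $\sum_k\max\{\alpha_{k,Y}(f),\alpha_k(g)\}<1$.

Two labels generated from the same innovation, with pasts $x$ and $x'$, are at $L^1$ distance $|f(x)-f(x')|$. For the norm $|(y,v)|=|y|+w\|v\|$, the model therefore belongs to $\cC_1(\alpha)$ with
\begin{equation}\label{coef}
\alpha_k=\max\big\{\alpha_{k,Y}(f),\ \alpha_k(g)+\alpha_{k,\cX}(f)/w\big\},
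\end{equation}
and $A<1$ when $w$ is large. If all the coefficients are $\mathcal O(k^{-\gamma})$, Theorem \ref{upper} gives an excess hinge risk $\mathcal O((\log n)^{-\gamma})$ for every $\gamma>1$. By (\ref{excess}), the same bound holds for the excess misclassification probability of $\mathrm{sign}(\widehat h_n)$.

This rate is optimal even without covariates. Let $\cZ=\{-1,1\}$ and $0<b<1$. Denote by $\mathcal B(\alpha,b)$ the class of binary chains with $|f|\le b$ and $|f(x)-f(x')|\le d_\alpha(x,x')$. Put $\kappa=1$ for the hinge loss and $\kappa=2$ for the square loss.

\begin{thm}\label{binlow}
Let $\alpha_k=c_0k^{-\gamma}$ with $\gamma>1$ and $A<1$.
\begin{enumerate}
\item[\rm(i)] For $n$ large enough, $\mathfrak M_n(\mathcal B(\alpha,b))\ge c(\log n)^{-\kappa\gamma}$.
\item[\rm(ii)] For $p$ large enough, there is a chain in $\mathcal B(\alpha,b)$ for which every predictor with window $p$ has excess risk at least $c\,p^{-\kappa(\gamma-1/2)}$.
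\end{enumerate}
\end{thm}

Hence Markov models and context trees of depth $\mathcal O(\log n)$ lose at least a factor of order $(\log n)^{\kappa/2}$ against the rate in (i). To attain that rate, a predictor must read at least $c(\log n)^{2\gamma/(2\gamma-1)}$ lags. There are then far more possible windows than observations.

\subsection{An optimal network with three hidden layers}
\begin{thm}\label{dnn}
Suppose that $\alpha_k\le c_0k^{-\gamma}$ with $\gamma>2$ and $A<1$. Let $\widehat h_n$ minimize the empirical hinge risk, or the empirical square risk, over $\cH_\sigma(3,\lceil n^{1/4}\rceil,n,1)$ with window $p=\lceil\log^2n\rceil$. Then, for $n$ large enough,
\[
\sup_{\Phi\in\mathcal B(\alpha,b)}\E\,\cE_\Phi(\widehat h_n)\le C(\log n)^{-\kappa\gamma}.
\]
\end{thm}

The estimator depends on none of $\gamma$, $c_0$ and $b$. The theorem covers the whole range $\gamma>3$ for which the Riemannian case is treated in \cite{KW}.

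\section{Application to affine causal models with exogenous covariates}
Consider the class of \cite[Section 6]{KW},
\begin{equation}\label{acx}
Y_t=f(X_t)+\mathcal M(X_t)\xi_t,\qquad\cX_t=g(\cX_{t-1},\cX_{t-2},\ldots;\eta_t),
\end{equation}
where the pairs $(\xi_t,\eta_t)$ are i.i.d., $\E\xi_0=0$ and $\E\xi_0^2=1$. As there, we treat the bounded case. We assume that, after rescaling, the recursion preserves a set $\cZ$ equal to the product of $[-1,1]$ with a compact set.

Let $\alpha_k(g)$ be the Lipschitz coefficients of $g$ in $L^2$. Put $a_{k,Y}=\alpha_{k,Y}(f)+\alpha_{k,Y}(\mathcal M)$ and $a_{k,\cX}=\alpha_{k,\cX}(f)+\alpha_{k,\cX}(\mathcal M)$. The stability condition of \cite{KW} reads
\[
\sum_k\max\{a_{k,Y},\alpha_k(g)\}<1,\qquad\sum_ka_{k,\cX}<\infty .
\]
By Minkowski's inequality, (\ref{acx}) belongs to $\cC_2(\alpha)$ for the norm of Subsection \ref{bincov}, with $\alpha_k$ given by (\ref{coef}) after replacing the coefficients of $f$ by $a_{k,Y}$ and $a_{k,\cX}$. Again $A<1$ for large $w$. Theorem \ref{upper} gives the following bounds for $\|\widehat h_n-f\|^2$, the squared distance in $L^2$ of the stationary law.
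\begin{itemize}
\item If all the coefficients are $\mathcal O(k^{-\gamma})$ with $\gamma>1$, then $\E\|\widehat h_n-f\|^2\le C(\log n)^{-2\gamma}$.
\item If they decay geometrically, then $\E\|\widehat h_n-f\|^2\le Ce^{-c\sqrt{\log n}}$.
\end{itemize}
No density is required of $\xi_0$ or $\eta_0$, and $\mathcal M$ may vanish. By Theorem \ref{lower}, the first rate cannot be improved when $\alpha_{k,Y}(f)\asymp k^{-\gamma}$, even if the volatility and the covariates are constant.

\section{Proofs of the main results}
We use the following fact several times. Consider two runs of (\ref{model}) or (\ref{inhom}) that agree before time $j$, take the values $z$ and $z'$ at time $j$, and share their later innovations. Conditioning on the past, Minkowski's inequality and induction in (\ref{beta}) give
\begin{equation}\label{propag}
\|Z_{j+i}-Z'_{j+i}\|_r\le\beta_i|z-z'|\qquad(i\ge0).
\end{equation}

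\subsection{Proof of Lemma \ref{lemH}}
In the Riemannian case, choose $\delta\in(0,1)$ with $A':=A(1-\delta)^{-\gamma}<1$, and put $M_j=\max_{1\le i\le j}i^\gamma\beta_i$. Splitting the sum that defines $\beta_i$ at $k=\delta i$ gives
\[
M_j\le A'M_j+c_0\delta^{-\gamma}/(1-A).
\]
So $(M_j)$ is bounded. It follows that $p(\eps)\le C\eps^{-1/(\gamma-1)}$ and
\[
\sum_k\varphi(\beta_k/\eps)\le\eps^{-1/\gamma}\int_0^\infty\varphi(Cu^{-\gamma})\,du .
\]
The integral is finite because $\gamma>1$.

In the geometric case, choose $a'\in(a,1)$ with $\sum_k\alpha_k(a')^{-k}\le1$. By induction, $\beta_j\le(a')^j$. Thus $p(\eps)\le C\log(1/\eps)$, and each term $\varphi(\beta_k/\eps)$ is at most $C\log(1/\eps)$. \qed

\subsection{Proof of Proposition \ref{width}}
For a positive trace-class operator $\rho$ with eigenvalues $\lambda_i$, set
\[
\Ent(\rho)=\sum_i\lambda_i\log(\tr\rho/\lambda_i).
\]
For a discrete random variable, $\Ent$ denotes the Shannon entropy. We use the following theorem of Lindblad \cite{Li}: \emph{if $\rho,\rho'$ are positive trace-class operators on a tensor product of two separable Hilbert spaces, then $D(\rho\|\rho')=\tr\rho(\log\rho-\log\rho')$ does not increase when $\rho$ and $\rho'$ are replaced by their partial traces over the second factor.} It is usually stated for trace one, and the general case follows by scaling.

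Telescoping the von Neumann entropy along coordinates goes back to \cite{Na}, and Step 2 is a bound on Holevo's quantity of the type in \cite{RFZ}. For independent bits, the argument reduces to the bound of Fourier entropy by influences in \cite{KMS}.

\medskip\noindent\emph{Step 1: reduction to an entropy bound.}
We include the constants in $V$. We may therefore subtract $\Psi(o,o,\ldots)$ and assume that $\|\Psi\|^2\le\Delta^r$. Orthogonal projections of the target space preserve (\ref{holder}). Projecting on a large finite-dimensional subspace discards an orthogonal component of mean square at most $\eps^r$. So it suffices to obtain the error $\eps^r$ for a finite-dimensional target $E$.

Fix an integer $N\ge1$. Let $V$ be spanned by the constants and by the coordinates of $\Psi$ along the $N$ leading eigenvectors of $\int\Psi\otimes\Psi\,d\mu$. Let $\Psi_0$ be the projection of $\Psi$ on the remaining eigenvectors. The approximation error is at most $s:=\int\|\Psi_0\|^2d\mu$. We suppose that $s>\eps^r$, and we bound $N$.

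For $0\le j\le t$, put
\[
\rho_j=\E\big[\Psi_0(\widetilde X_{t+1})\otimes\Psi_0(\widetilde X_{t+1})\,\big|\,\widetilde Z_1,\ldots,\widetilde Z_j\big].
\]
The operator $\rho_t$ has rank at most one, so $\Ent(\rho_t)=0$. The operator $\rho_0$ has trace $s$ and eigenvalues at most $\Delta^r/N$. Hence
\begin{equation}\label{tele}
s\log\frac{sN}{\Delta^r}\le\Ent(\rho_0)=\sum_{j=1}^t\E\big[\Ent(\rho_{j-1})-\Ent(\rho_j)\big].
\end{equation}

\medskip\noindent\emph{Step 2: one increment.}
Fix $j$, put $k=t+1-j$, and condition on $\widetilde Z_1,\ldots,\widetilde Z_{j-1}$. Let $\pi$ be the conditional law of $\widetilde Z_j$. For $z\in\cZ$, let $X^z$ be the value of $\widetilde X_{t+1}$ obtained by setting $\widetilde Z_j=z$ and running the recursion with $U_{j+1},\ldots,U_t$. Regard $v_z=\Psi_0(X^z)$ as a vector of $E\otimes L^2$, where $L^2$ is the space of square-integrable functions of these later innovations. By (\ref{holder}), (\ref{propag}) and (\ref{beta}),
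\[
\|v_z-v_{z'}\|^2\le\E\,d_\alpha(X^z,X^{z'})^r\le\Big(\sum_{i=1}^k\alpha_i\beta_{k-i}|z-z'|\Big)^r=(\beta_k|z-z'|)^r .
\]
Let $\Gamma=\int v_z\otimes v_z\,\pi(dz)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For each $q\ge1$, the set $\cZ$ has a $Cq^{-1/d}$-net of at most $q$ points. Projecting on the span of the corresponding vectors $v_z$ gives
\begin{equation}\label{tail}
\sum_{i>q}\lambda_i\le(C\beta_kq^{-1/d})^r .
\end{equation}
In particular, $\Ent(\Gamma)$ is finite.

The partial trace of $v_z\otimes v_z$ over $L^2$ is $\rho_j(z)$, the value of $\rho_j$ when $\widetilde Z_j=z$. That of $\Gamma$ is $\rho_{j-1}$. Put $T=\int\|v_z\|^2\log(\|v_z\|^2/\tr\Gamma)\,\pi(dz)$. Since partial traces preserve the trace, expanding $D$ gives
\begin{align*}
\int D(\rho_j(z)\|\rho_{j-1})\,\pi(dz)&=\Ent(\rho_{j-1})-\int\Ent(\rho_j(z))\,\pi(dz)+T,\\
\int D(v_z\otimes v_z\|\Gamma)\,\pi(dz)&=\Ent(\Gamma)+T .
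\end{align*}
By Lindblad's theorem the first quantity is at most the second. Cancelling $T$ and averaging over the past, we obtain
\begin{equation}\label{holevo}
\E\big[\Ent(\rho_{j-1})-\Ent(\rho_j)\big]\le\E\Ent(\Gamma).
\end{equation}

\medskip\noindent\emph{Step 3: the entropy of $\Gamma$.}
Since $\E\tr\Gamma=s$, we can define a random integer $I$ by $P(I=i)=\E\lambda_i/s$. Gibbs' inequality gives $\Ent(\Gamma)\le-\sum_i\lambda_i\log P(I=i)$, and hence $\E\Ent(\Gamma)\le s\Ent(I)$.

Put $u=\beta_k/\eps$. By (\ref{tail}) and $s>\eps^r$, we have $P(I>q)\le\min(1,Cuq^{-1/d})$. So $J=\lceil\log_2I\rceil$ satisfies
\[
\E J\le\sum_{l\ge0}\min(1,Cu2^{-l/d})\le C\log(1+u).
\]
Given $J$, the integer $I$ takes at most $2^J$ values. Therefore
\[
\Ent(I)\le\varphi(\E J)+(\log2)\,\E J\le C\varphi(u),
\]
by the concavity of $\varphi$ and the inequality $\log(1+u)\le\min(u,\varphi(u))$.

Inserting this bound in (\ref{holevo}) and (\ref{tele}), and dividing by $s$, we get
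\[
\log(\eps^rN/\Delta^r)\le C\sum_{k=1}^t\varphi(\beta_k/\eps).
\]
This fails for $N=\lceil e^{C'H(\eps)}\rceil$ when $C'$ is large enough. For this $N$ we must have $s\le\eps^r$. \qed

\subsection{Proof of Proposition \ref{net}}
\emph{Step 1: packing under a fixed law.}
Let $\mu$ be a $t$-step law with $t\le p$, and define the pseudo-distance
\[
D_\mu(\Phi,\Phi')=\Big(\int\cW_r(P_\Phi(x),P_{\Phi'}(x))^r\,\mu(dx)\Big)^{1/r}.
\]
We claim that, for a suitable $C_0$, every $C_0\eps$-separated family $\Phi^1,\ldots,\Phi^M$ in $\cC_r(\alpha)$ satisfies $\log M\le e^{CH(\eps)}$.

We need two elementary facts. First, there is a map $\iota:\cZ\to\R^{d'}$, bounded by $C$ and with $d'\le C\eps^{-d}$, such that
\begin{equation}\label{embed}
\|\iota(z)-\iota(z')\|^2\le|z-z'|^r\le C\big(\|\iota(z)-\iota(z')\|^2+\eps^r\big).
\end{equation}
For $r=2$, take a multiple of the identity. For $r=1$, let $\cZ\subset[-R,R]^d$ and start from $\iota_0(z)=c(\mathbf 1_{[-R,z_i]})_{i\le d}\in L^2([-R,R])^d$. Then $\|\iota_0(z)-\iota_0(z')\|^2=c^2\sum_i|z_i-z_i'|$. Project $\iota_0$ on the span of its values on an $\eps$-net of $\cZ$. For small $c$, this moves each value by at most $\sqrt\eps$, and (\ref{embed}) follows.

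Second, let $q=\lceil\eps^{-d-4}\rceil$. For any law $P$ on $\cZ$, the empirical measure $\widehat P$ of $q$ independent draws satisfies $\E\cW_r(P,\widehat P)^r\le C\eps^r$. Indeed, split $\cZ$ into at most $C\eps^{-d}$ cells of diameter at most $\eps$. The expected mass that cannot be matched within cells is at most $C(\eps^{-d}/q)^{1/2}\le C\eps^2$.

By \textbf{(A1)} and (\ref{embed}), the map
\[
\Psi(x)=M^{-1/2}\big(\iota(\Phi^i(x;\cdot))\big)_{i\le M}\in L^2([0,1];\R^{d'})^M
\]
satisfies (\ref{holder}). Let $V$ be given by Proposition \ref{width}. Draw $u_1,\ldots,u_q$ independently and uniformly from $[0,1]$. Let $\widehat P^i(x)$ be the empirical measure of the points $\Phi^i(x;u_l)$, and put
\[
G^i(x)=q^{-1/2}\big(\iota(\Phi^i(x;u_l))\big)_{l\le q},\qquad
a_i=\int\Big(\|G^i-\Pi_VG^i\|^2+\cW_r(P_{\Phi^i},\widehat P^i)^r\Big)d\mu .
\]
The expectation of $M^{-1}\sum_ia_i$ is at most $C\eps^r$. So we can fix the $u_l$ in such a way that $a_i\le2C\eps^r$ for at least half of the indices.

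For two such indices $i,i'$, couple $\widehat P^i(x)$ and $\widehat P^{i'}(x)$ through the common label $l$. By (\ref{embed}) and the triangle inequality,
\[
D_\mu(\Phi^i,\Phi^{i'})^r\le C\big(\eps^r+\|\Pi_VG^i-\Pi_VG^{i'}\|_{L^2(\mu)}^2\big),
\]
with $C$ independent of $C_0$. For $C_0$ large, these projections are therefore $\eps$-separated. They lie in a ball of radius $C$ in a Euclidean space of dimension $qd'\dim V$. Comparing volumes gives $\log(M/2)\le qd'\dim V\,\log(C/\eps)$, which proves the claim.

\medskip\noindent\emph{Step 2: a tree of nets.}
For each $t$-step law $\mu$ with $t\le p$, fix a maximal $C_0\eps$-separated subset $\mathcal N(\mu)$ of $\cC_r(\alpha)$. It is a $C_0\eps$-net for $D_\mu$. Call $(\Phi_1,\ldots,\Phi_{p+1})$ admissible if $\Phi_t\in\mathcal N(\mu_{t-1})$ for every $t$, where $\mu_{t-1}$ is the law generated by $\Phi_1,\ldots,\Phi_{t-1}$. Let $\mathcal N_\eps$ be the set of last terms of admissible sequences. By Step 1,
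\[
\log|\mathcal N_\eps|\le(p+1)e^{CH(\eps)}\le e^{C'H(\eps)} .
\]

Given $\Phi$, choose an admissible sequence term by term so that $D_{\mu_{t-1}}(\Phi,\Phi_t)\le C_0\eps$ for all $t$. We couple the stationary chain $Z$ with the chain $\widetilde Z$ of (\ref{inhom}). Start from a stationary past $(Z_t)_{t\le0}$. At each time $1\le t\le p$, given both pasts, draw $(Z_t,\widetilde Z_t)$ from an optimal coupling of $P_\Phi(X_t)$ and $P_{\Phi_t}(\widetilde X_t)$. Such couplings can be selected measurably \cite[Corollary 5.22]{Vi}.

Then $\widetilde X_t$ has law $\mu_{t-1}$. Passing through $P_\Phi(\widetilde X_t)$ in the triangle inequality, we see that $e_t=\|Z_t-\widetilde Z_t\|_r$ satisfies
\[
e_t\le\Delta\ \ (t\le0),\qquad e_t\le C_0\eps+\sum_k\alpha_ke_{t-k}\ \ (1\le t\le p).
\]
The tails $\bar\beta_t=\sum_{j\ge t}\beta_j$ are at least $1$ for $t\le0$, and they satisfy $\bar\beta_t=\sum_k\alpha_k\bar\beta_{t-k}$ for $t\ge1$. By induction, $e_t\le C_0\eps/(1-A)+\Delta\bar\beta_t$. Thus
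\[
\|d_\alpha(X_{p+1},\widetilde X_{p+1})\|_r\le\frac{C_0\eps}{1-A}+\Delta\bar\beta_{p+1}\le C\eps .
\]
Since $\widetilde X_{p+1}$ equals $o$ beyond lag $p$, we also have $d_\alpha(X^{[p]}_{p+1},\widetilde X_{p+1})\le d_\alpha(X_{p+1},\widetilde X_{p+1})$. Hence
\[
\cW_r\big(P_\Phi(X_{p+1}),P_{\Phi_{p+1}}(X^{[p]}_{p+1})\big)\le2d_\alpha(X_{p+1},\widetilde X_{p+1})+\cW_r\big(P_\Phi(\widetilde X_{p+1}),P_{\Phi_{p+1}}(\widetilde X_{p+1})\big).
\]
The right side has $L^r$ norm at most $C\eps$. Take $\Phi'=\Phi_{p+1}$ and use stationarity. \qed

\subsection{Proof of Theorem \ref{upper}}
We begin with a concentration bound. It follows from the standard martingale coupling method; see \cite{CGT} for related results.

\begin{lem}\label{conc}
Assume \textbf{(A1)} and let $\ell$ be Lipschitz. Let $\cH$ be a finite family of predictors with window $p\le n/2$, each $\Lambda$-Lipschitz in every lag, where $\Lambda\ge1$. Then
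\[
\E\max_{h\in\cH}|\widehat R_n(h)-R(h)|\le Cp\Lambda\sqrt{\log(2|\cH|)/n}.
\]
\end{lem}
\begin{proof}
The variable $\widehat R_n(h)$ is $(Cp\Lambda/n)$-Lipschitz in each of $Z_1,\ldots,Z_n$. Consider its Doob martingale for the filtration of $(U_j)_{j\le n}$, which tends to $R(h)$ as $j\to-\infty$. By (\ref{propag}), the increment at time $j$ is bounded by $Cp\Lambda c_j/n$, where $c_j=\sum_{t=1}^n\beta_{t-j}$. We have $c_j\le1/(1-A)$ and $\sum_jc_j=n/(1-A)$, so $\sum_jc_j^2\le Cn$. The Azuma--Hoeffding inequality and a union bound conclude the proof.
\end{proof}

Let $p=p(\eps)$. We attach a predictor $h'$ to each $\Phi'\in\mathcal N_\eps$.

If $r=2$, let $h'(x)$ be the mean of the response under $P_{\Phi'}(x^{[p]})$. For the element $\Phi'$ given by Proposition \ref{net}, we have $\cE_\Phi(h')\le C\eps^2$ by (\ref{excess}).

If $r=1$, let $L'(u,x)$ be the mean of $\ell(u,y)$ under $P_{\Phi'}(x^{[p]})$. Let $\mathcal U$ be an $\eps$-net of $[-1,1]$ with at most $3/\eps$ points. Define $h'(x)$ as the average of $u\in\mathcal U$ with weights proportional to $\exp(-L'(u,x)/\eps^2)$. By convexity and the Gibbs variational principle,
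\[
L'(h'(x),x)\le\min_{u\in\mathcal U}L'(u,x)+\eps^2\log|\mathcal U|\le\min_{u\in[-1,1]}L'(u,x)+C\eps .
\]
Uniformly in $u$, the true conditional risk differs from $L'(u,x)$ by at most $C\cW_1(P_\Phi(x),P_{\Phi'}(x^{[p]}))$. So the element given by Proposition \ref{net} has $\cE_\Phi(h')\le C\eps$.

In both cases, $h'$ is $\Lambda$-Lipschitz on $\cZ^p$ for the $\ell^1$ norm of $\R^{dp}$, with $\Lambda=C\eps^{-2}$. Let $\mathcal G$ be a finite $(\eps^2/\Lambda)$-net of $\cZ^p$ for this norm. The function
\[
x\longmapsto\clip\Big(\min_{x'\in\mathcal G}\big\{h'(x')+\Lambda\|x-x'\|_{\ell^1}\big\}\Big)
\]
is a $\Lambda$-Lipschitz ReLU network within $2\eps^2$ of $h'$. Let $\cH_\eps$ be the family of these networks. By Lemma \ref{conc},
\[
\E\,\cE_\Phi(\widehat h_n)\le C\eps^r+Cp\,\eps^{-2}\big(e^{CH(\eps)}/n\big)^{1/2}.
\]
Since $p/\eps\le e^{H(\eps)}$, a large enough $C_1$ ensures that $n\ge2p$ and that the last term is at most $\eps^2$. \qed

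\subsection{Proofs of Theorem \ref{lower} and Corollary \ref{main}}
Put $q_k=\lfloor\log_4(\alpha_k/\delta)\rfloor$ if $\alpha_k\ge\delta$, and $q_k=0$ otherwise. Let $q=\max_kq_k$ and $Q=\sum_kq_k$. Then $\delta\le4^{-q}$ and $2^Q\ge4n$. Take $\xi_t=\sum_{l=1}^q\zeta_{t,l}4^{-l}$, where the digits $\zeta_{t,l}$ are independent fair signs.

Let $K$ be the set of points within $\delta/4$ of the support of $\xi_0$. Two support points whose digits first differ at position $l$ are at distance at least $\frac43\,4^{-l}$. So each point of $K$ inherits the digits of a unique support point. Moreover, two points of $K$ whose digits first differ at position $l$ are at distance at least $4^{-l}/2$.

For $x\in K^\N$, let $w(x)\in\{-1,1\}^Q$ list the first $q_k$ digits of $x_k$, for all $k$. If $w(x)\ne w(x')$, then $d_\alpha(x,x')\ge\alpha_k4^{-q_k}/2\ge\delta/2$ for some $k$. Thus, for every $\theta:\{-1,1\}^Q\to\{-1,1\}$, the function $f_\theta=(\delta/4)\,\theta\circ w$ is $1$-Lipschitz for $d_\alpha$. By McShane's extension and truncation, it extends to $[-1,1]^\N$ with the same Lipschitz constant and with $|f_\theta|\le\delta/4$.

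The model $Y_t=f_\theta(X_t)+\xi_t$ belongs to $\cC_2(\alpha)$, and $Y_t$ has the digits of $\xi_t$. So the words $w(X_t)$ do not depend on $\theta$. Two words at distinct times coincide with probability $2^{-Q}$. Indeed, when the $Q$ required equalities are read in chronological order, each involves a new independent sign.

Now draw $\theta$ uniformly, and evaluate $\widehat h$ at the past $X_0'$ of a second trajectory with independent innovations. Given all the innovations, the training sample and the last $n$ values of the second trajectory depend on $\theta$ through at most $2n$ words. With probability at least $1-2n2^{-Q}\ge1/2$, the word $w(X_0')$ is none of them. On this event, $f_\theta(X_0')$ is $\delta/4$ times a fair sign that is independent of $\widehat h(X_0')$. Both integrands in (\ref{excess}) are non-negative, and Theorem \ref{lower} follows.

\medskip

The upper bounds of Corollary \ref{main} follow from Theorem \ref{upper} and Lemma \ref{lemH}, with $\eps=C(\log n)^{-\gamma}$ in (i) and $\eps=e^{-c\sqrt{\log n}}$ in (ii). For the lower bounds, keep the covariates constant and note that $\cC_2(\alpha)\subset\cC_1(\alpha)$. In (i), take $\delta=\alpha_m/4$ with $m=\lceil\log_2(4n)\rceil$. In (ii), we have $Q\ge c\log^2(1/\delta)$ for small $\delta$, so we can take $\delta=e^{-C\sqrt{\log n}}$. \qed

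\subsection{Proof of Theorem \ref{binlow}}
(i) Let $m=\lceil\log_2(4n)\rceil$ and $\delta=\alpha_m$, so that $m\delta\to0$. For $\theta:\{-1,1\}^m\to\{-1,1\}$, the function $f_\theta(x)=\delta\,\theta(x_1,\ldots,x_m)$ defines a chain in $\mathcal B(\alpha,b)$ when $n$ is large. This chain can be generated as follows. At each time, with probability $1-\delta$ we output a fair coin, and with probability $\delta$ we output the value of $\theta$ at the last $m$ symbols.

Draw $\theta$ uniformly. Generate the training trajectory and an independent test trajectory, of which the predictor sees $n$ values. With probability at least $1-3m\delta$, only coins are used during the $m$ times before each of the two observed stretches and during the last $m$ times of the test stretch.

On this event, generating the observations requires at most $2n$ consultations of $\theta$. The last $m$ test symbols are uniform and independent of the consulted words, so with probability at least $1/2$ they form a word that was not consulted. The value of $\theta$ at this word is then a fair sign independent of the prediction. By (\ref{excess}), the average excess risk is at least $(1-3m\delta)\delta^\kappa/2$.

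\medskip

(ii) Put $\delta=\alpha_{2p}\sqrt p$ and $f=\delta\zeta$, where $\zeta(x)=\clip(p^{-1/2}\sum_{k=p+1}^{2p}x_k)$. For large $p$, this defines a chain in $\mathcal B(\alpha,b)$. A sign with mean $u$ has Kullback--Leibler divergence at most $u^2$ from a fair sign. By the chain rule, the law of $2p$ consecutive symbols has divergence at most $2p\delta^2\le Cp^{2-2\gamma}$ from the uniform law. By Pinsker's inequality, their total variation distance tends to zero.

Under the uniform law, $\zeta$ is centered, is independent of $x_1,\ldots,x_p$, and satisfies $\E|\zeta|\ge\E\zeta^2\ge c$. So, for every $[-1,1]$-valued $h$ with window $p$, the bounded variables $|\zeta|-h\zeta$ and $(h-\zeta)^2$ have mean at least $c$. For large $p$, their means under the stationary law are at least $c/2$. This proves the bound for the hinge loss. For the square loss, first project the predictor on $[-\delta,\delta]$, which can only lower its risk, and then divide it by $\delta$. \qed

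\subsection{Proof of Theorem \ref{dnn}}
Put $m=\lfloor(\log n)/12\rfloor$, $K=m^2\le p$ and $\eps=m^{-\gamma}$. Let $v_j=\sum_{k>j}\alpha_k\le C(1+j)^{1-\gamma}$. Since $\gamma>2$,
\begin{equation}\label{trunc}
|f(x)-f(x^{[K]})|\le2v_K\le C\eps .
\end{equation}
We build a network that reads the last $m$ symbols exactly. From the older symbols it reconstructs approximate innovations, to which it applies a Walsh polynomial of low degree. The truncation of the Walsh expansion follows the idea of \cite{LMN}.

\medskip\noindent\emph{Step 1: change of measure.}
Let $\mu$ be the stationary law of $(x_1,\ldots,x_K)$, where $x_K$ is the oldest symbol. Put $j(k)=\min(m,K-k)$ for $k>m$, and $j(k)=m-k$ for $k\le m$. Define a law $\nu$ by generating $x_K,\ldots,x_1$ in this order, with conditional means
\[
\bar f_k=f(x_{k+1},\ldots,x_{k+j(k)},o,o,\ldots).
\]
Under $\nu$, the blocks $(x_1,\ldots,x_m)$ and $(x_{m+1},\ldots,x_K)$ are independent.

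The conditional means of $x_k$ given the older symbols, under $\mu$ and under $\nu$, lie in $[-b,b]$ and differ by at most $2v_{j(k)}$. So the $k$th term of $\log(d\mu/d\nu)$ is bounded by $Cv_{j(k)}$, and its conditional mean under $\mu$ is at most $Cv_{j(k)}^2$.

The terms with $j(k)<m$ contribute at most $C\sum_jv_j<\infty$. For the other terms, the sum of the squared bounds is at most $CKv_m^2\le Cm^{4-2\gamma}$. The Azuma--Hoeffding inequality gives $\mu(d\mu/d\nu>C)\le\exp(-cm^{2\gamma-4})\le C\eps^2$. Hence
\begin{equation}\label{change}
\E_\mu G\le C\,\E_\nu G+C\eps^2\qquad\text{whenever }0\le G\le4 .
\end{equation}

\medskip\noindent\emph{Step 2: influence of the innovations.}
Generate the older block under $\nu$ from independent uniform variables $U=(U_k)_{m<k\le K}$, now indexed by lag, with $x_k=1$ if and only if $U_k\le(1+\bar f_k)/2$. For $w\in\{-1,1\}^m$, put
\[
F_w(U)=f(w,x_{m+1},\ldots,x_K,o,o,\ldots).
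\]
Flip the $l$th binary digit of $U_k$, and denote the new values by $x'$ and $F_w'$. We claim that
\begin{equation}\label{infl}
\E(F_w-F_w')^2\le C\,2^{-l}\eps\,k^{-\gamma}.
\end{equation}
Nothing changes unless $x_k\ne x_k'$, and this event has probability at most $2^{1-l}$. Condition on values of $U_k,\ldots,U_K$ for which it occurs. Put $D_j=\mathbf 1\{x_j\ne x_j'\}$, so that $D_k=1$ and $D_j=0$ for $j>k$. For $m<j<k$,
\[
\E[D_j\,|\,U_{j+1},\ldots,U_K]\le\sum_{i\ge1}\alpha_iD_{j+i}.
\]
Therefore $\E D_j\le\beta_{k-j}$. The martingale differences $\eta_j=D_j-\E[D_j|U_{j+1},\ldots,U_K]$ satisfy $\E\eta_j^2\le\beta_{k-j}$.

Let $\tilde\beta_j=\sum_{m<i\le j}\alpha_i\beta_{j-i}$, which vanishes for $j\le m$. For $j>m$, we have $\tilde\beta_j\le\beta_j\le Cj^{-\gamma}\le C\eps$ and $\alpha_j=\tilde\beta_j-\sum_i\alpha_i\tilde\beta_{j-i}$. Thus
\[
\tfrac12|F_w-F_w'|\le\sum_{j>m}\alpha_jD_j=\sum_{j>m}\tilde\beta_j\Big(D_j-\sum_i\alpha_iD_{j+i}\Big)\le\tilde\beta_k+\sum_{m<j<k}\tilde\beta_j\eta_j .
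\]
The second moment of the right side is at most
\[
\sum_{m<j\le k}\tilde\beta_j^2\beta_{k-j}\le C\eps\sum_{j=1}^kj^{-\gamma}\beta_{k-j}\le C\eps k^{-\gamma},
\]
where the last bound follows by splitting the sum at $k/2$. This proves (\ref{infl}).

\medskip\noindent\emph{Step 3: Walsh approximation.}
Expand $F_w=\sum_S\widehat F_w(S)\chi_S$ in the Walsh basis of the binary digits of $U$. Here $S$ ranges over the finite sets of pairs $(k,l)$ with $m<k\le K$ and $l\ge1$. Give the pair $(k,l)$ the weight $\omega(k,l)=l+2\log_2(k/m)$, and let $\mathcal S$ be the family of sets of total weight at most $m$. Then
\[
|\mathcal S|\le2^m\prod_{k,l}\big(1+2^{-\omega(k,l)}\big)\le2^m\exp\Big(\sum_{k>m}m^2/k^2\Big)\le(2e)^m .
\]
Parseval's identity gives $\sum_{S\ni(k,l)}\widehat F_w(S)^2=\frac14\E(F_w-F_w')^2$. So, by (\ref{infl}),
\begin{equation}\label{walsh}
\sum_{S\notin\mathcal S}\widehat F_w(S)^2\le\frac{C\eps}m\sum_{k>m}\sum_{l\ge1}\omega(k,l)2^{-l}k^{-\gamma}\le C\eps^2 .
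\end{equation}

The threshold $(1+\bar f_k)/2$ splits $[0,1]$ into two intervals. Let $V_k$ be the relative position of $U_k$ in the interval that contains it. The $V_k$ are i.i.d.\ uniform and independent of $x$, and $U_k$ is a function of $V_k$ and of $x_k,\ldots,x_{k+j(k)}$.

For fixed values of the $V_k$, we thus have $\chi_S(U)=(-1)^{N_S(x)}$, where $N_S$ is a sum of at most $K$ functions with values in $\{0,1\}$, each depending on at most $m+1$ consecutive symbols. Let $I_w(x)$ be the indicator of $(x_1,\ldots,x_m)=w$. By (\ref{walsh}), the independence of the two blocks and Fubini's theorem, the $V_k$ can be fixed so that
\[
T(x)=\sum_w\sum_{S\in\mathcal S}\widehat F_w(S)\,I_w(x)\,(-1)^{N_S(x)}
\]
satisfies $\E_\nu(T(x)-f(x^{[K]}))^2\le C\eps^2$.

By (\ref{change}) and (\ref{trunc}), the predictor $h_2=\clip(T)$ has excess square risk at most $C\eps^2$. For the hinge loss, take $h_1=\clip(T/\eps)$. It equals the sign of $f$ whenever $|f|\ge\eps+|h_2-f|$. By (\ref{excess}), its excess hinge risk is at most $2\E(\eps+|h_2-f|)\le C\eps$.

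\medskip\noindent\emph{Step 4: the network.}
The indicator that $j$ given symbols form the pattern $w$ is the single unit $\sigma(\sum_iw_ix_i-j+1)$. So a first layer of at most $K2^{m+1}$ units provides every $I_w$, and every $N_S$ is a sum of its outputs. The second layer computes
\[
\sigma\big(N_S-j-(K+1)(1-I_w)\big)=I_w\,\sigma(N_S-j),\qquad-1\le j<K .
\]
On $\{0,\ldots,K\}$, the function $N\mapsto(-1)^N$ is a linear combination of the functions $\sigma(N-j)$ with coefficients bounded by $4$. Hence $T$ is a linear function of the second layer, which has at most $(K+1)(4e)^m\le n^{1/4}$ units for large $n$. A third layer performs the clipping. All parameters are bounded by $C(K+1/\eps)\le n$. So $h_1$ and $h_2$ belong to $\cH_\sigma(3,\lceil n^{1/4}\rceil,n,1)$.

\medskip\noindent\emph{Step 5: estimation error.}
The networks of this class have at most $C\sqrt n$ parameters, all in $[-n,n]$. On $\{-1,1\}^p$, their output is $n^C$-Lipschitz in these parameters. The class therefore has a $(1/n)$-net for the sup-norm with log-cardinality at most $C\sqrt n\log n$. Every map $\{-1,1\}^p\to[-1,1]$ is $1$-Lipschitz in each lag. By Lemma \ref{conc},
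\[
\E\sup_h|\widehat R_n(h)-R(h)|\le Cn^{-1/4}(\log n)^{5/2}=o(\eps^2).
\]
Consequently $\E\,\cE_\Phi(\widehat h_n)\le\cE_\Phi(h_\kappa)+o(\eps^2)\le C\eps^\kappa$, uniformly over $\mathcal B(\alpha,b)$. \qed

\end{document}
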